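# A Free Lunch from Random Features Ensembles in High-Dimensional Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A fixed number of parameters can be spent on one wide model or on an average of several narrow ones. For random features ridge regression, the wide model is known to win, and an infinite ensemble of interpolators only reproduces the infinite-width predictor. Numerical work has suggested that ensembles of max-margin classifiers behave in the same way. We prove that classification is different. We study support vector machines with squared hinge loss and nonlinear random features, in the proportional limit with isotropic Gaussian inputs. For every monotone label model and every ratio of sample size to dimension, dividing a large budget among more members strictly lowers the optimally tuned test error. A finite ensemble outperforms every single model, of any width and any ridge, and the best member width stays bounded as the budget grows. For noiseless and probit labels, ensembles of max-margin classifiers also outperform the infinitely wide max-margin classifier. Hence the error of the infinite ensemble is not constant past the interpolation threshold.

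## 1 Introduction

Averaging independently initialized models is a standard way to improve accuracy. Widening a single model is another, and the two compete for the same memory. From experiments on networks trained with the squared hinge loss, [GJS+20] recommended averaging several networks of intermediate size.

The theory of random features *regression* points the other way. Past the interpolation threshold, an infinite ensemble agrees with the infinite-width predictor, whatever the width of its members [dRBK20, JSS+20, AP20, DCP24]. Moreover, [RTCP25] proved a *no-free-lunch theorem* for the deterministic equivalent of the risk: if the total number of features is fixed and the ridge is tuned, the risk increases with the number of members.

For classification losses, [LGR+22] characterized the limiting error of ensembles by a system of self-consistent equations. Evaluating it in the max-margin regime, they reported that the error of the infinite ensemble is again constant past the interpolation threshold. To our knowledge, neither this plateau nor a no-free-lunch theorem has been proved or refuted for margin-based training. We therefore ask:

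> *Is an ensemble of random features classifiers only a substitute for a wider model, or can it reach an accuracy that no width provides?*

We show that it can, in the standard high-dimensional model and for every choice of its parameters. Different members have different support vectors, so averaging gives positive weight to training points that lie slightly beyond the margin. These points carry information about the target. A single machine discards them, and tuning its ridge does not make up the loss.

### 1.1 Main Contributions

- We find the joint limit of the members' predictions for nonlinear features, with no Gaussian equivalence assumption. This covers positive ridge (Theorem 3.1) and exact max-margin classifiers (Theorem 3.2).
- At the optimal ridge and for large budgets, the no-free-lunch ordering is reversed for every monotone label model (Theorem 4.1). The best ensemble has members of bounded width, and its advantage does not vanish as the budget grows (Corollary 4.2).
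- We disprove the plateau for max-margin ensembles (Theorem 4.3). With noiseless labels, the relative gain persists as the number of samples per dimension tends to infinity (Proposition 4.4).

### 1.2 Related Work

**Random features classification.** Random features go back to [RR07]. The limiting error of one classifier was computed in [GLK+20, MRSY25], and its universality was studied in [HL23, MS22, MRSS23]. The closest work is [LGR+22], which obtains the limit of ensembles with Gaussian-equivalent features by message passing. We rederive that limit for our loss, in a form that lets us compare widths, and transfer it to nonlinear features. Our main results are the comparisons.

**Improving on the maximum margin.** Averaging separating hyperplanes is the principle behind Bayes point machines [HGC01]. Well-chosen smooth losses are known to beat the maximum margin [KC96, AKLZ20], and [BY02] explained bagging as a smoothing of hard decisions. Here the smoothing comes from finite width alone. We show that it helps even after the ridge has been tuned.

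**Technical tools.** We use the effective ridge of [JSS+20] and the shared-sample disagreement of [LMH+23]. As [TAP21, LMH+23] do in regression, we isolate self-consistent equations that do not involve the width. We obtain their unique solvability from a convex potential, as in [MRSY25], and start message passing at its fixed point, as in [DM16]. Our universality argument follows the strategy of [MS22].

## 2 Preliminaries

### 2.1 Problem Setting

The training data are $n$ independent pairs with
$$x_i\sim \mathsf N(0,I_d),\qquad y_i\in\{\pm1\},\qquad \mathbb P(y_i=1\mid x_i)=g(\beta^\top x_i),$$
where $\|\beta\|=1$. The rows of $W\in\mathbb R^{N\times d}$ are independent and uniform on the sphere of radius $\sqrt d$. A model is $f(x)=a^\top\sigma(Wx/\sqrt d)/\sqrt N$.

Let $F\in\mathbb R^{n\times N}$ have rows $y_i\sigma(Wx_i/\sqrt d)^\top/\sqrt N$. For a ridge $\lambda>0$ we fit
$$\hat a=\arg\min_a\ \|(\mathbf 1-Fa)_+\|^2+\lambda\|a\|^2. \tag{1}$$
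For $\lambda=0$ we use the max-margin solution $\hat a=\arg\min\{\|a\|:Fa\ge\mathbf 1\}$.

### 2.2 Definition of the Ensemble

We train $f_1,\dots,f_M$ on the same data, with the same ridge and independent weight matrices. The ensemble predicts $\operatorname{sign}\sum_j f_j(x)$. Its test error is the probability of misclassifying a fresh pair $(x,y)$, given the training data and the weights.

### 2.3 Conditions

Throughout, $Z,Z_0,Z_1,\dots$ are independent standard Gaussians, with density $\varphi$ and distribution function $\Phi$. All results assume the following conditions.

**Condition 2.1.** The size $M$ is fixed, and $n,N,d\to\infty$ with $n/d\to\delta\in(0,\infty)$ and $N/d\to\psi\in(0,\infty)$. We call $\psi$ the *width* and $B=M\psi$ the *budget*.

**Condition 2.2.** The link $g:\mathbb R\to[0,1]$ is nondecreasing and not constant.

**Condition 2.3.** The activation $\sigma$ is Lipschitz, $\mathbb E\sigma(Z)=0$, $\mathbb E[Z\sigma(Z)]=1$, and $\omega:=\mathbb E\sigma(Z)^2-1>0$.

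Condition 2.2 includes noiseless, probit, logistic and randomly flipped labels. Condition 2.3 includes erf, tanh and the centered ReLU, up to scaling.

Let $T$ have the law of $y\beta^\top x$, independently of the $Z$'s. Its density is $2\varphi\bar g$, where $\bar g(t)=(g(t)+1-g(-t))/2$ is nondecreasing and not constant. Thus $\mathbb ET^2=1$ and $\mathbb ET>0$. Define
$$\mathcal E(\rho)=\mathbb P(\rho T+Z<0).$$
Pairing $t$ with $-t$ shows that $\mathcal E'(\rho)=-\mathbb E[T\varphi(\rho T)]<0$.

## 3 Asymptotics of Ensembles

### 3.1 Ridge Setting

Fix a scale $s\ge0$ and an effective ridge $\mu\ge0$, and put $b=\omega+\mu$. For unknowns $m\in\mathbb R$, $v>0$ and $\kappa\in(0,1)$, write
$$H=1-mT-vZ,\qquad P=\mathbb P(H>0),\qquad D=\kappa+b,\qquad Q=\delta\,\mathbb EH_+^2/D^2.$$
The *width-free equations* are
$$mD=\delta\,\mathbb E[TH_+],\qquad (1-\kappa)D=\delta\kappa P,\qquad v^2=(\kappa^2+\omega)s^2+\kappa^2Q. \tag{2}$$
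They have a unique solution (Lemma B.1), from which we define
$$\Psi(s,\mu)=m^2+(1-\kappa)^2s^2+(\kappa^2+\omega)Q,\qquad \Gamma(s,\mu)=\delta P(\kappa+\omega)/D.$$
The width and the ridge enter only through
$$\psi s^2=\Psi(s,\mu),\qquad \lambda=\mu\,\big(1-\Gamma(s,\mu)/\psi\big). \tag{3}$$

To describe two members, let $H'$ be a copy of $H$ with the same $T$, such that the two Gaussian terms are jointly Gaussian with covariance $q$. The *overlap* is the unique $q\in(0,v^2]$ satisfying
$$q=\mathcal C(q):=\delta\kappa^2\,\mathbb E[H_+H'_+]/D^2. \tag{4}$$
We set $\tau=v^2-q$.

**Theorem 3.1 (Ensembles with positive ridge).** *For $\lambda,\psi>0$, the system (3) has a solution. For any solution, the conditional law of $(yf_j(x))_{j\le M}$, given the training data and weights, converges weakly in probability to the law of*
$$(mT+\sqrt q\,Z_0+\sqrt\tau\,Z_j)_{j\le M}.$$
*In particular, the test error converges in probability to*
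$$\mathrm{Err}_M(\psi,\lambda)=\mathcal E(\rho_M),\qquad \rho_M=\frac{m}{\sqrt{q+\tau/M}}.$$

The quantity $2\tau$ is the shared-sample disagreement of two members. We write $\mathrm{Err}_\infty$ and $\rho_\infty$ for the limits as $M\to\infty$.

### 3.2 Ridgeless Limit

**Theorem 3.2 (Max-margin ensembles).** *On $(0,\infty)$, the function $s\mapsto\Psi(s,0)/s^2$ decreases strictly from $+\infty$ to a finite limit $\psi_*$.*

*If $\psi>\psi_*$, the max-margin problem is feasible with probability tending to one. The conclusions of Theorem 3.1 then hold for $\lambda=0$, with $\mu=0$ and the unique $s$ solving (3).*

*If $\psi\le\psi_*$, the normalized margin $\sqrt N/\|\hat a\|$, taken to be zero when the problem is infeasible, tends to zero in probability.*

Thus $\psi_*$ is the interpolation threshold. We allow $\lambda=0$ only when $\psi>\psi_*$.

Let $\rho(\mu)$ be the value of $m/v$ at $s=0$. As $\psi\to\infty$ with $\lambda$ fixed, Lemma B.1 gives $s\to0$, $\tau\to0$ and $\mu\to\lambda$. So for every $M$ the error tends to the *kernel limit*
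$$\mathrm{Err}_{\rm ker}(\lambda)=\mathcal E(\rho(\lambda)).$$

## 4 When Does Splitting Help?

### 4.1 Optimal Ridge

Define the tuned errors
$$\mathrm{Err}^*_M(B)=\inf_\lambda\mathrm{Err}_M(B/M,\lambda),\qquad \mathrm{Err}^*_{\rm ker}=\inf_{\lambda\ge0}\mathrm{Err}_{\rm ker}(\lambda).$$

**Theorem 4.1 (Free lunch).** *Every single model satisfies $\mathrm{Err}_1(\psi,\lambda)>\mathrm{Err}^*_{\rm ker}$. There are constants $c_1<c_2<\cdots$, with $c_M\to\infty$, such that for each $M$,*
$$\mathrm{Err}_M^*(B)=\mathrm{Err}^*_{\rm ker}-\frac{c_M}{B}+o(1/B)\qquad\text{as }B\to\infty.$$

Consequently, for every $M$ and all sufficiently large $B$,
$$\mathrm{Err}^*_M(B)<\dots<\mathrm{Err}^*_2(B)<\mathrm{Err}^*_1(B).$$
This is the reverse of the ordering for ridge regression in [RTCP25]. Once $c_M>0$ and $B$ is large, the ensemble beats every single model, including those with more parameters than the whole ensemble.

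For fixed $M$, the advantage is of order $1/B$. It is of constant order if $M$ may grow with the budget.

**Corollary 4.2 (Intermediate widths are optimal).** *There are $\varepsilon>0$ and $0<\psi_-<\psi_+<\infty$ with the following properties.*

1. *Some finite ensemble has error at most $\mathrm{Err}^*_{\rm ker}-2\varepsilon$. The same holds with majority voting in place of averaging.*
2. *If $\psi\notin[\psi_-,\psi_+]$, then $\mathrm{Err}_M(\psi,\lambda)\ge\mathrm{Err}^*_{\rm ker}-\varepsilon$ for all $M$ and $\lambda$.*

A large budget is therefore best spent on many members of intermediate width, as [GJS+20] recommended for neural networks.

### 4.2 Max-Margin Classifiers

**Theorem 4.3 (No plateau).** *Suppose that one of the following holds:*

- *the labels are noiseless, $y=\operatorname{sign}(\beta^\top x)$, or probit, $g(t)=\Phi(t/\epsilon)$ with $\epsilon>0$;*
- *a small ridge does not help the kernel limit to first order, that is, $\mathrm{Err}'_{\rm ker}(0)\ge0$.*

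*Then there are constants $c,c'>0$ such that, for $M\in\{1,2,\dots,\infty\}$,*
$$\mathrm{Err}_M(\psi,0)=\mathrm{Err}_{\rm ker}(0)-\frac{c}{\psi}+\frac{c'}{M\psi}+o(1/\psi)\qquad\text{as }\psi\to\infty.$$
*Moreover, $\mathrm{Err}_1(\psi,0)>\mathrm{Err}_{\rm ker}(0)$ for every $\psi>\psi_*$.*

The term $c'/(M\psi)$ is the usual variance, and it depends only on the budget. The term $-c/\psi$ has no counterpart in ridgeless regression. Because of it, $\mathrm{Err}_\infty(\psi,0)$ approaches the kernel limit strictly from below. The theorem covers noiseless labels with the erf activation, the case in which [LGR+22] reported a plateau.

The next result is not an expansion in the width.

**Proposition 4.4 (Abundant data).** *For noiseless labels,*
$$\limsup_{\delta\to\infty}\ \frac{\inf_{\psi>\psi_*}\mathrm{Err}_\infty(\psi,0)}{\mathrm{Err}_{\rm ker}(0)}<0.98.$$

**Remark 4.5.** The pair $(m,\sqrt q)$ solves the equations of the kernel limit with the ramp $h_+$ replaced by $\mathbb E(h-\sqrt\tau Z)_+$; see (10). The disagreement between members thus smooths the derivative of the loss. For the square loss this derivative is affine, and smoothing leaves it unchanged. This is why the effect is absent in regression.

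## 5 Conclusion

For margin-based classification, ensembling and widening are different operations. In the model studied here, ensembling is strictly better at large budgets once the ridge is tuned.

Our results concern isotropic Gaussian inputs and fixed features, with the proportional limit taken first. The gain we quantify is modest, and we have not optimized the constant in Proposition 4.4. Anisotropic inputs, the logistic loss with positive ridge, and trained features remain open.

## A Technical Tools

The constants $c,C>0$ do not depend on $d$ and may change between lines. We write "w.h.p." for "with probability tending to one."

### A.1 State Evolution

We use the state evolution theorem for message passing on graphs, with matrix-valued iterates [GB23]. The form below is also a special case of the master theorem of [Yan20].

Take finitely many index sets, with sizes asymptotically proportional to $d$. The elements of each set carry i.i.d. sub-Gaussian side information. Some pairs of distinct sets $I,I'$ are joined by a matrix $A\in\mathbb R^{I\times I'}$ with i.i.d. $\mathsf N(0,1/k)$ entries, where $k$ is asymptotically proportional to $d$. The matrices and the side information are independent.

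Each matrix has *fields* $h^t$ on $I$ and $\tilde h^t$ on $I'$, with a fixed number of columns. It also has *inputs* $r^t$ on $I$ and $\tilde r^t$ on $I'$. Each row of an input is a fixed Lipschitz function of the side information and all time-$t$ fields at that index. The updates are
$$h^{t+1}=A\tilde r^t-\tfrac{|I'|}{k}\,r^{t-1}\,\mathbb E[\partial\tilde r^t/\partial\tilde h^t]^\top,\qquad \tilde h^{t+1}=A^\top r^t-\tfrac{|I|}{k}\,\tilde r^{t-1}\,\mathbb E[\partial r^t/\partial h^t]^\top.$$
The time-zero fields are part of the side information, and the corrections are omitted at $t=0$. Size ratios are read as their limits, and expectations refer to the following limit law.

**Theorem A.1.** *Up to any fixed time, the empirical law of the rows on each index set converges in probability, in Wasserstein-2 distance. In the limit, the fields $(h^t)_{t\ge1}$ from different matrices are independent centered Gaussian processes, independent of the side information. Their covariances are*
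$$\mathbb E[h^{t+1}(h^{t'+1})^\top]=\tfrac{|I'|}{k}\,\mathbb E[\tilde r^t(\tilde r^{t'})^\top],$$
*and symmetrically for $\tilde h$.*

### A.2 Gaussian Approximation of the Features

Stack the weights of all members into $W\in\mathbb R^{MN\times d}$, and let $z=\sigma(Wx/\sqrt d)$. With $\sigma_k$ the normalized Hermite coefficients of $\sigma$,
$$\mathbb Ez=0,\qquad \mathbb E[zx^\top]=W/\sqrt d,\qquad \mathbb E[zz^\top]=\sum_{k\ge1}\sigma_k^2\,(WW^\top/d)^{\circ k}.$$

The off-diagonal entries of $WW^\top/d$ are $O(\sqrt{\log d/d})$ w.h.p. By bounding row sums, the terms with $k\ge3$ add up to $\sum_{k\ge3}\sigma_k^2I+o(1)$ in operator norm. Also, $\|(WW^\top/d)^{\circ2}-I-\mathbf 1\mathbf 1^\top/d\|\to0$ in probability. This is [EK10, Theorem 2.1] for Gaussian rows, and normalizing the rows only multiplies by diagonal matrices that tend to $I$.

Define the *matched features*
$$\tilde z=Wx/\sqrt d+\sqrt\omega\,\vartheta+\sigma_2\chi\mathbf 1/\sqrt d,$$
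where $\vartheta\sim\mathsf N(0,I)$ and $\chi\sim\mathsf N(0,1)$ are drawn afresh for each sample. Call $W$ *good* if $\|W\|\le C\sqrt d$ and $\|\mathbb Ezz^\top-\mathbb E\tilde z\tilde z^\top\|\le\varepsilon_d$. If $\varepsilon_d\to0$ slowly enough, $W$ is good w.h.p.

**Lemma A.2.** *Fix $k$ and a bounded continuous $\Xi:\mathbb R^k\to\mathbb R$. Uniformly over good $W$ and vectors with $\|a^{(l)}\|\le C\sqrt N$ and $\|a^{(l)}\|_\infty\le\log N$,*
$$\mathbb E\,\Xi\big((y\langle a^{(l)},z\rangle/\sqrt N)_{l\le k}\big)-\mathbb E\,\Xi\big((y\langle a^{(l)},\tilde z\rangle/\sqrt N)_{l\le k}\big)\to0.$$

*Proof.* Take any sequence of such $W$ and $a^{(l)}$. Pass to a subsequence along which the covariance of $\beta^\top x$ and the $k$ projections converges. Its limit is the same for $z$ and $\tilde z$. Since $g$ is continuous almost everywhere, it suffices to show that each fixed linear combination
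$$Y=t\beta^\top x+\langle a,z\rangle/\sqrt N$$
is asymptotically Gaussian.

Suppose first that $\sigma''$ is bounded and continuous. Then $\|\nabla Y\|\le C$ and $\|\nabla^2Y\|\le C\log N/\sqrt N$. By [Cha09, Theorem 2.2], the total variation distance from $Y$ to the Gaussian with the same mean and variance is at most
$$2\sqrt5\,\big(\mathbb E\|\nabla Y\|^4\,\mathbb E\|\nabla^2Y\|^4\big)^{1/4}/\operatorname{Var}Y.$$
This gives the claim, the case of vanishing variance being trivial.

In general, replace $\sigma$ by a mollification $\bar\sigma$. By the Gaussian Poincaré inequality, the change in $Y$ has variance at most $C\,\mathbb E(\sigma'(Z)-\bar\sigma'(Z))^2$. This can be made arbitrarily small. ∎

### A.3 Sparse Combinations of Samples

For good $W$, the feature vectors $z_i$ of a member are independent and centered. They are $C$-Lipschitz functions of Gaussian vectors, hence sub-Gaussian. A net argument shows that $\|F\|$ has bounded moments and is at most $C$ w.h.p. The same holds for matched features.

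**Lemma A.3.** *There is $\varepsilon_0>0$ such that, w.h.p., $\|F^\top\alpha\|\ge\|\alpha\|/2$ for all $\alpha$ with at most $\varepsilon_0n$ nonzero entries.*

*Proof.* Absorb the labels into $\alpha$, so that the rows of $F$ are $z_i^\top/\sqrt N$. By Gaussian concentration, the diagonal entries of $FF^\top$ converge uniformly to $1+\omega$.

Let $u,u'$ be unit vectors with disjoint supports. Conditioning on $F^\top u'$ gives
$$\mathbb P\big(|u^\top FF^\top u'|>1/16,\ \|F^\top u'\|\le C\big)\le2e^{-cN}.$$
Take a union bound over pairs of disjoint supports of size at most $\varepsilon_0n$, and over $1/4$-nets on them. There are $\exp(Cn\varepsilon_0\log(e/\varepsilon_0))$ terms. For small $\varepsilon_0$, we get $|u^\top FF^\top u'|\le1/8$ for all such unit vectors, w.h.p.

The off-diagonal part of $\alpha^\top FF^\top\alpha$ equals $4\,\mathbb E_I[\alpha_I^\top FF^\top\alpha_{I^c}]$, where $I$ is a uniformly random subset. Its absolute value is therefore at most $\|\alpha\|^2/2$. ∎

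## B Proofs

### B.1 The Width-Free Equations

Put $\gamma=\delta\kappa^2P/D^2$. By (2), $\gamma=\kappa(1-\kappa)/D\le1/(1+\omega)$.

**Lemma B.1.** *For $s,\mu\ge0$, equations (2) and (4) have a unique solution. It is continuous in $(s,\mu)$ and has $m>0$. Moreover,*
$$\Psi+\mu Q\le\frac{\delta(1+(1+\omega)s^2)}{b},\qquad \Gamma\le\delta,\qquad \mu\Gamma\le\delta(1+\omega), \tag{5}$$
$$\Gamma=(1-\kappa)^2+\frac{1-\kappa}{\kappa}(\kappa^2+\omega),\qquad \Psi-s^2\Gamma=\frac{\delta\,\mathbb EH_+}{D}-\mu Q, \tag{6}$$
$$(\kappa^2+\omega)s^2\le\tau\le\frac{(\kappa^2+\omega)s^2}{1-\gamma}. \tag{7}$$

*Proof.* For $(m,u,w)\in\mathbb R^3$, define
$$K=\|(1-mT-uZ_1-wZ_2-\sqrt\omega sZ_3)_+\|_{L^2},\qquad R=\sqrt\delta K-w,$$
$$J(m,u,w)=\tfrac12\big(m^2+(u-s)^2+w^2\big)+\frac{R_+^2}{2b}.$$
We have $K>0$, because $T$ has mass arbitrarily close to zero. So $J$ is continuously differentiable and strongly convex. Its minimizer is unique and continuous in $(s,\mu)$. At the minimizer $R>0$: otherwise stationarity would force $(m,u,w)=(0,s,0)$, where $R>0$.

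Put $v^2=u^2+w^2+\omega s^2$ and $D=b\sqrt\delta K/R$. By Gaussian integration by parts, stationarity reads
$$mD=\delta\,\mathbb E[TH_+],\qquad u(1+\delta P/D)=s,\qquad w(1+\delta P/D)=R/b=\sqrt Q.$$
With $\kappa=(1+\delta P/D)^{-1}$, we get $u=\kappa s$ and $w=\kappa\sqrt Q>0$. The definition of $R$ then gives $D=\kappa+b$. This is (2). Conversely, any solution of (2) gives the stationary point $(m,\kappa s,\kappa\sqrt Q)$, so the solution is unique.

For fixed $v$, the quantity $\mathbb E[TH_+]$ is nonincreasing in $m$ and positive at $m=0$. Hence $m>0$.

Next, $\Psi+\mu Q=2\min J\le2J(0,s,0)$, which gives the first bound in (5). The other two follow from the definition of $\Gamma$.

The first identity in (6) follows from $\delta P/D=(1-\kappa)/\kappa$. For the second, multiply
$$\mathbb EH_+^2=\mathbb EH_+-m\,\mathbb E[TH_+]+v^2P$$
by $\delta/D$ and substitute (2).

Finally, differentiation in the covariance gives
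$$\mathcal C'(q)=\delta\kappa^2\,\mathbb P(H>0,H'>0)/D^2\in[0,\gamma].$$
Also $\mathcal C(0)>0$ and $\mathcal C(v^2)=\kappa^2Q\le v^2$. Thus $\mathcal C$ is a contraction of $[0,v^2]$, and its fixed point is positive and continuous in $(s,\mu)$. The identity
$$\tau=(\kappa^2+\omega)s^2+\mathcal C(v^2)-\mathcal C(q) \tag{8}$$
gives (7). ∎

**Lemma B.2.** *If $s>0$, then $m/v<\rho(\mu)$.*

*Proof.* Fix $\mu$. Put $r=m/v$, $k=1/v$ and $\Lambda(x)=\mathbb E(x-Z)_+$. The second equation of (2) becomes
$$(1-\kappa)(\kappa+b)/\kappa=\delta\,\mathbb E\Phi(k-rT).$$
Its left side decreases from $\infty$ to $0$ on $(0,1)$, with derivative $-\nu$, where $\nu=1+b/\kappa^2$. So it defines a smooth function $\kappa(r,k)$. The first equation of (2) becomes
$$E(r,k):=r\,(b+\kappa(r,k))-\delta\,\mathbb E[T\Lambda(k-rT)]=0.$$

Below, $\Lambda,\Phi,\varphi$ are evaluated at $k-rT$. At a zero of $E$ with $r>0$ we have $\mathbb E[T\Lambda]>0$. Since $\Lambda$ and $\Phi$ are log-concave, the ratios $\Phi/\Lambda$ and $\varphi/\Lambda$ are positive increasing functions of $T$. Any such function $\pi$ satisfies $T\pi(T)\ge T\pi(0)$. Hence $\mathbb E[T\Phi]>0$ and $\mathbb E[T\varphi]>0$, and so
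$$\partial_rE=D+\frac{r\delta}{\nu}\mathbb E[T\varphi]+\delta\,\mathbb E[T^2\Phi]>0,\qquad \partial_kE=-\frac{r\delta}{\nu}\mathbb E\varphi-\delta\,\mathbb E[T\Phi]<0.$$

Every positive zero of $E(\cdot,k)$ is thus an upcrossing, so there is at most one. By the implicit function theorem, it increases strictly with $k$.

In particular, $v$ determines $m$ and $\kappa$, and then $s$ through the third equation of (2). The continuous map $s\mapsto v$ is therefore injective. Since $v^2\ge\omega s^2$, it is increasing. Hence $k$ and $r$ decrease strictly with $s$. ∎

### B.2 Proof of Theorem 3.1

#### B.2.1 Existence of a solution

Given the second equation of (3), the first is equivalent to
$$\lambda\psi s^2-\mu(\Psi-s^2\Gamma)=0.$$
By (6), $\mu(\Psi-s^2\Gamma)\le\mu\sqrt{\delta Q}-\mu^2Q\le\delta/4$. So the left side is nonpositive at $s=0$ and positive at $s^2=\delta/(\lambda\psi)$.

By (5), the function $\mu(1-\Gamma/\psi)-\lambda$ is negative at $\mu=0$ and nonnegative at $\mu=\lambda+\delta(1+\omega)/\psi$. The Poincaré–Miranda theorem gives a common zero in this rectangle.

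Fix any solution of (3). It has $\Gamma<\psi$, because $\lambda>0$. Along with the theorem, we will prove that
$$\|\hat a\|^2/N\to s^2,\qquad \|(\mathbf 1-F\hat a)_+\|^2/d\to\mu^2Q\qquad\text{in probability}. \tag{9}$$

#### B.2.2 Gaussian features

First take matched features, with standard Gaussian $W$ and without the term in $\chi$. Rotate so that $\beta$ is the first basis vector. Write $y_ix_i=(T_i,\tilde x_i)$ and, for one member, $W=(\zeta,\tilde W)$. Then
$$F=\frac{T\zeta^\top+\tilde X\tilde W^\top}{\sqrt{Nd}}+\sqrt{\frac\omega N}\,\Theta.$$
Here $\tilde X,\tilde W,\Theta,\zeta$ have independent standard Gaussian entries and are independent of the vector $T=(T_i)$. The members share only $T$ and $\tilde X$.

We apply Theorem A.1. The index sets are the input coordinates, the samples, and the neurons of each member. Each member has six fields and the inputs
$$\theta=\kappa(h_1+h_2),\quad u=\theta-h_1,\quad \alpha=\frac{(1-mT-h_3-\sqrt\omega h_4)_+}{D},\quad a=\frac{m\zeta}{\sqrt\psi}+h_5+\sqrt\omega h_6.$$
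The updates are listed below. In each line, the product is taken at time $t$, the field at time $t+1$, and the correction at time $t-1$.

| Update | Variance of the field |
|---|---|
| $\tilde W^\top a/\sqrt N=h_1+u$ | $s^2$ |
| $\tilde X^\top\alpha/\sqrt d=h_2-\delta P\theta/D$ | $Q$ |
| $\tilde X\theta/\sqrt d=h_3+\kappa\alpha$ | $\kappa^2(s^2+Q)$ |
| $\Theta a/\sqrt N=h_4+\sqrt\omega\,\alpha$ | $s^2$ |
| $\tilde Wu/\sqrt N=h_5-(1-\kappa)a/\psi$ | $((1-\kappa)^2s^2+\kappa^2Q)/\psi$ |
| $\Theta^\top\alpha/\sqrt N=h_6-\sqrt\omega\,\delta Pa/(\psi D)$ | $Q/\psi$ |

Start from centered Gaussian fields with these variances, independent of $T$ and $\zeta$. For two distinct members, give their fields $h_2$ covariance $q/\kappa^2$ and their fields $h_3$ covariance $q$. This is possible because $q\le\kappa^2Q$. All other covariances are zero. By (2), (3) and (4), state evolution preserves this law at every time.

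*The iterates converge.* Under the limit law, let $\Delta_k=\limsup_{t\to\infty}\mathbb E(h_k^{t+1}-h_k^t)^2$, which is finite. The formula for $\mathcal C'$ gives $\mathbb E(H_+-H'_+)^2\le P\,\mathbb E(H-H')^2$ for any covariance. So Theorem A.1 yields
$$\Delta_1=\Delta_4\le\Delta_5+\omega\Delta_6,\qquad \Delta_2=\psi\Delta_6\le\frac{1-\kappa}{\kappa D}(\Delta_3+\omega\Delta_4),$$
$$\Delta_3\le\kappa^2(\Delta_1+\Delta_2),\qquad \psi\Delta_5\le(1-\kappa)^2\Delta_1+\kappa^2\Delta_2.$$
The second and third relations imply
$$\Delta_2\le\frac{1-\kappa}{\kappa}\cdot\frac{\kappa^2+\omega}{\kappa^2+b}\,\Delta_1\le\frac{1-\kappa}{\kappa}\Delta_1.$$
The other two, together with (6), then give
$$\psi\Delta_1\le(1-\kappa)^2\Delta_1+(\kappa^2+\omega)\Delta_2\le\Gamma\Delta_1.$$
Since $\Gamma<\psi$, every $\Delta_k$ is zero.

*The limit is the minimizer.* Write $\approx$ for equality up to a vector whose norm divided by $\sqrt d$ vanishes in probability, as $d\to\infty$ and then $t\to\infty$. The six updates now hold in this sense with all terms at time $t$. Also $\zeta^\top a/\sqrt{Nd}\to m$ and $T^\top\alpha/d\to m$.

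The first two updates give $\tilde W^\top a/\sqrt N\approx\theta$ and $\tilde X^\top\alpha/\sqrt d\approx u$. All normalized matrices have bounded norm w.h.p., so the remaining four give
$$Fa\approx mT+h_3+\sqrt\omega h_4+(\kappa+\omega)\alpha,\qquad F^\top\alpha\approx(1-\Gamma/\psi)\,a.$$
By the definition of $\alpha$, the first relation implies $(\mathbf 1-Fa)_+\approx\mu\alpha$. Hence $F^\top(\mathbf 1-Fa)_+\approx\lambda a$, which is the stationarity condition of (1). Strong convexity gives $\hat a\approx a$.

This proves (9). For a fresh sample, it also proves
$$\operatorname{Cov}(\beta^\top x,f_j)\to m,\qquad \operatorname{Cov}(f_j,f_l)\to m^2+q+\tau\,1\{j=l\}. \tag{$*$}$$

*Passing to the full matched model.* Normalizing the rows of $W$ changes $F$ by $o_P(1)$ in operator norm. The omitted term adds $\sigma_2\chi\mathbf 1^\top/\sqrt{Nd}$ to $F$, where $\chi\in\mathbb R^n$ is an independent standard Gaussian vector.

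The minimizer $\hat a$ found above has a rotationally invariant law, so $\mathbf 1^\top\hat a=O_P(\sqrt N)$. Independence gives $\chi^\top(\mathbf 1-F\hat a)_+=O_P(\sqrt n)$. The gradient of the modified objective at $\hat a$ is therefore $o_P(\sqrt N)$. By strong convexity, (9) and $(*)$ hold for the matched features too.

#### B.2.3 The coefficients are delocalized

Comparison with $a=0$ gives $\|\hat a\|^2\le n/\lambda$. We show that, for the nonlinear features, $\|\hat a\|_\infty\le\log N$ w.h.p.

Minimize (1) under the constraint $a_k=0$, and let $r=(\mathbf 1-Fa)_+$ be the resulting residual. It does not depend on the $k$th row $W_k$, and $\|r\|^2\le n$. Strong convexity gives
$$|\hat a_k|\le\frac1{\lambda\sqrt N}\Big|\sum_ir_iy_i\,\sigma(W_k^\top x_i/\sqrt d)\Big|.$$

The data matrix has norm at most $C\sqrt d$ w.h.p. On this event, the normalized sum is $C$-Lipschitz in $W_k$. Coupling $W_k$ with a Gaussian vector gives
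$$|\mathbb E_{W_k}\sigma(W_k^\top x_i/\sqrt d)|\le C\big|\|x_i\|/\sqrt d-1\big|+C/\sqrt d.$$
These bounds form a vector of norm $O_P(1)$. So the conditional mean of the normalized sum is $O_P(1)$, uniformly in $k$. Concentration on the sphere and a union bound prove the claim.

Let $\mathcal A$ be the convex set of $a=(a_1,\dots,a_M)$ with $\|a_j\|^2\le n/\lambda$ and $\|a_j\|_\infty\le\log N$ for all $j$. W.h.p., it contains the nonlinear minimizers. It also contains the rotationally invariant vectors of Section B.2.2, which are approximate minimizers for the matched features. Restricting to $\mathcal A$ thus affects neither model in the limit.

#### B.2.4 Universality

Condition on a good $W$. Let $L(a)$ be the sum of the $M$ objectives (1), divided by $n$. Let $\tilde L$ be its version with matched features.

Let $\Upsilon(a)$ be the sum of the absolute deviations of the quantities $\|a_j\|^2/N$, and of the matched-model covariances in $(*)$, from their claimed limits. This function does not depend on the training data. It is bounded and $C/\sqrt N$-Lipschitz on $\mathcal A$. We claim that, for fixed $\varepsilon\ge0$,
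$$\mathbb E\min_{\mathcal A}(L-\varepsilon\Upsilon)-\mathbb E\min_{\mathcal A}(\tilde L-\varepsilon\Upsilon)\to0 \tag{$**$}$$
uniformly over good $W$.

Replace $\mathcal A$ by an $\eta\sqrt N$-net contained in it, with at most $e^{C_\eta n}$ points. By the moment bounds on $\|F\|$, each expectation changes by at most $C\eta$. Next replace the minimum by
$$-\frac1{tn}\log\sum_a e^{-tn(L-\varepsilon\Upsilon)(a)},$$
at a cost of at most $C_\eta/t$.

Now exchange nonlinear samples for matched samples one at a time. Let $\ell_i(a)$ be the loss of sample $i$, summed over members. Let $\langle\cdot\rangle$ be the Gibbs average without that sample. Sample $i$ enters only through the term $-(tn)^{-1}\log Y$, where $Y=\langle e^{-t\ell_i}\rangle\in(0,1]$.

By Jensen's inequality, $|\log Y|\le t\langle\ell_i\rangle$, which has a bounded second moment. We may therefore truncate the logarithm and approximate it by a polynomial on $[0,1]$, with arbitrarily small error in expectation. The $k$th moment of $Y$ is an average, over $k$ points $a^{(l)}\in\mathcal A$, of
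$$\mathbb E\exp\Big(-t\sum_{l\le k}\ell_i(a^{(l)})\Big).$$
By Lemma A.2, this changes by $o(1)$ under the exchange, uniformly. Each exchange thus costs $o(1/n)$. Letting $d\to\infty$, then $t\to\infty$, then $\eta\to0$ proves $(**)$.

Let $\hat a$ and $\tilde a$ minimize $L$ and $\tilde L$ on $\mathcal A$. Then
$$\min_{\mathcal A}(L-\varepsilon\Upsilon)\le L(\hat a)-\varepsilon\Upsilon(\hat a),\qquad \min_{\mathcal A}(\tilde L-\varepsilon\Upsilon)\ge\tilde L(\tilde a)-\varepsilon\Upsilon(\tilde a)-C\varepsilon^2,$$
where the second inequality uses strong convexity. Average over good $W$. Section B.2.2 gives $\mathbb E\Upsilon(\tilde a)\to0$. Applying $(**)$ at $0$ and at $\varepsilon$ gives $\limsup\mathbb E\Upsilon(\hat a)\le C\varepsilon$. Hence $\Upsilon(\hat a)\to0$ in probability. Lemma A.2, applied to the test sample, now gives the joint law in the theorem.

It remains to transfer the second limit in (9). Take $M=1$. Removing one sample changes $n\min_{\mathcal A}L$ by at most its loss at the leave-one-out minimizer, and this loss has a bounded second moment. By the Efron–Stein inequality, $\min_{\mathcal A}L$ has conditional variance $O(1/n)$. By $(**)$, it has the same limit in probability as $\min_{\mathcal A}\tilde L$. Subtracting the penalty gives (9). ∎

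### B.3 Proof of Theorem 3.2

At $\mu=0$ we have $\Psi=2\min J$. Rescaling the variables shows that $\min J/s^2$ is the minimum of the same potential with $s=1$ and with the margin $1$ replaced by $1/s$. Since $R>0$ at the minimizer, lowering the margin strictly lowers this minimum. Together with $\Psi(0,0)>0$, this proves the first claim.

**Above the threshold.** Let $\psi>\psi_*$ and $\psi s^2=\Psi(s,0)$. By strict monotonicity and continuity, there are $s_\mu\to s$, as $\mu\downarrow0$, with $\psi s_\mu^2=\Psi(s_\mu,\mu)$. By (6), $\Gamma(s,0)<\psi$. So for small $\mu$, the second equation of (3) defines a positive ridge.

Let $a_\mu$ solve (1) with this ridge, and let $r_\mu=(\mathbf 1-Fa_\mu)_+$. By (9), w.h.p.,
$$\|a_\mu\|\le C\sqrt n,\qquad \|r_\mu\|\le C\mu\sqrt n,$$
with $C$ independent of small $\mu$.

We claim that, w.h.p., $\|F^\top\alpha\|\ge c\|\alpha\|$ for all $\alpha\ge0$. Let $\|\alpha\|=1$, and let $\eta$ be a small constant.

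- If $\|\alpha\|_1\le\eta\sqrt n$, keeping the $\lfloor\varepsilon_0n\rfloor$ largest entries changes $\alpha$ by at most $2\eta/\sqrt{\varepsilon_0}$ in norm. Lemma A.3 and $\|F\|\le C$ give the claim.
- Otherwise, for a fixed small $\mu$,
$$\|F^\top\alpha\|\,\|a_\mu\|\ge\alpha^\top Fa_\mu\ge\|\alpha\|_1-\|r_\mu\|\ge\eta\sqrt n/2.$$

By the minimax theorem, with $\alpha$ ranging over the simplex,
$$\max_{\|e\|\le\|r_\mu\|/c}\ \min_\alpha\ \alpha^\top(Fe-r_\mu)=\min_\alpha\Big(\frac{\|r_\mu\|}{c}\|F^\top\alpha\|-\alpha^\top r_\mu\Big)\ge0.$$
So some $a'=a_\mu+e$ with $\|e\|\le C\mu\sqrt n$ satisfies $Fa'\ge\mathbf 1$.

The max-margin solution $\hat a$ is the projection of $0$ onto the feasible set. Comparison in (1) gives $\|a_\mu\|\le\|\hat a\|$. Therefore
$$\|a'-\hat a\|^2\le\|a'\|^2-\|\hat a\|^2\le\|a'\|^2-\|a_\mu\|^2\le C\mu n.$$
The feature covariance has bounded norm, so the test scores of $\hat a$ and $a_\mu$ differ by $O(\sqrt\mu)$ in $L^2$. Let $\mu\downarrow0$, and use Theorem 3.1 with the continuity in Lemma B.1.

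**At or below the threshold.** Suppose that, for some $C$, the probability that $\hat a$ exists and $\|\hat a\|^2\le CN$ does not tend to zero. Comparison in (1) and (9) show that the solutions of (3) satisfy
$$\mu^2Q+\lambda\psi s^2\le C\lambda\psi\qquad\text{for every }\lambda>0.$$
As $\lambda\downarrow0$, the scale $s$ is bounded, and $\mu$ is bounded by (5). Since $Q$ is continuous and positive, $\mu\to0$. A limit point solves $\psi s^2=\Psi(s,0)$, so $\psi>\psi_*$. ∎

### B.4 Expansion Around the Kernel Limit

#### B.4.1 Preliminary computations

In this subsection, all quantities are evaluated at $s=0$. Write
$$\xi=(m,v),\qquad e=(v,-m),\qquad U=(T,Z),$$
so that $H=1-\xi^\top U$. Here $\xi$ minimizes $J_b(m,w):=J(m,0,w)$, which is smooth near $\xi$. Let $\mathcal H\succeq I$ be its Hessian there. Define
$$S(h)=\mathbb E[e^\top U\mid H=h],\qquad \mathcal G(\mu)=(\xi^\top\mathcal H\xi)\,S(0)-e^\top\mathcal H\xi.$$
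The sign of $\mathcal G$ will decide whether ensembling helps.

**Lemma B.3.**

1. *If $\rho'(\mu)\le0$, then $\mathcal G(\mu)>0$.*
2. *For noiseless or probit labels, $\mathcal G(\mu)>0$ for all $\mu\ge0$.*
3. *We have $\rho'(\mu)<0$ for all large $\mu$, and $\rho(\mu)\to\sqrt\delta\,\mathbb ET$ as $\mu\to\infty$.*

*Proof.* *Part 1.* The law of $U$ has density $2\bar g(T)$ with respect to the standard Gaussian on $\mathbb R^2$. Rotate to the directions $\xi$ and $e$. With $\ell=(1-h)/\|\xi\|$, we get
$$S(h)=\|\xi\|\,\frac{\mathbb E\big[Z\,\bar g\big((m\ell+vZ)/\|\xi\|\big)\big]}{\mathbb E\,\bar g\big((m\ell+vZ)/\|\xi\|\big)}.$$
This is positive, because $\bar g$ is nondecreasing and not constant.

The vectors $\xi$ and $e$ are orthogonal and have equal length. Inverting $\mathcal H$ in this basis gives, for every $p\in\mathbb R^2$,
$$e^\top\mathcal H^{-1}p=\frac{(\xi^\top\mathcal H\xi)(e^\top p)-(e^\top\mathcal H\xi)(\xi^\top p)}{\|\xi\|^2\det\mathcal H}. \tag{$\dagger$}$$

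Differentiating the stationarity condition $\xi+R\nabla R/b=0$ gives $d\xi/db=-\mathcal H^{-1}\xi/b$. The gradient of $m/v$ is $e/v^2$. Hence
$$\rho'(\mu)=\frac{e^\top\mathcal H\xi}{bv^2\det\mathcal H}.$$
If $\rho'(\mu)\le0$, then $\mathcal G\ge(\xi^\top\mathcal H\xi)S(0)>0$.

*Part 2.* Using $\nabla R=-b\xi/R$, direct differentiation gives
$$\mathcal H=I+\frac{b}{R^2}\xi\xi^\top+\frac\delta D\Big(\mathbb E[UU^\top1\{H>0\}]-\frac{\mathbb E[UH_+]\,\mathbb E[UH_+]^\top}{\mathbb EH_+^2}\Big).$$
Put $h_*=\mathbb EH_+^2/\mathbb EH_+$ and $k(h)=1\{h>0\}(1-h/h_*)$, so that $\mathbb E[Hk(H)]=0$. Since $U^\top\xi=1-H$,
$$\mathcal H\xi=\Big(1+\frac{b\|\xi\|^2}{R^2}\Big)\xi+\frac\delta D\,\mathbb E[Uk(H)]. \tag{$\ddagger$}$$
It follows that
$$\mathcal G\ge\|\xi\|^2S(0)+\frac\delta D\,\mathbb E\big[(S(0)-S(H))\,k(H)\big].$$

For noiseless or probit labels, the formula for $S$ is a positive multiple of $\varphi/\Phi$ evaluated at an affine function of $h$. The function $\varphi/\Phi$ is convex [Sam53], so $S$ is convex.

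Let $\bar S$ be the affine function that agrees with $S$ at $0$ and $h_*$. Convexity gives $(\bar S-S)k\ge0$ everywhere. Also $\mathbb E[(S(0)-\bar S(H))k(H)]=0$, because $\mathbb E[Hk(H)]=0$. The expectation in the last display is thus nonnegative, and $\mathcal G>0$.

*Part 3.* As $b\to\infty$, (5) gives $\xi\to0$. Then (2) gives $\kappa\to1$, $bm\to\delta\,\mathbb ET$ and $bv\to\sqrt\delta$. This proves the stated limit.

The probability of $\{H\le0\}$ decays faster than every power of $1/b$. Therefore $1/h_*=1+m\,\mathbb ET+O(b^{-2})$. Since $\mathbb E[UU^\top]=I$ and $e^\top\xi=0$, equation $(\ddagger)$ gives
$$\frac D\delta\,e^\top\mathcal H\xi=\mathbb E[e^\top U\,k(H)]=-mv(\mathbb ET)^2+O(b^{-3}).$$
This is negative for large $b$. ∎

#### B.4.2 The effect of finite width

**Lemma B.4.** *There are continuous functions $\mathsf G,\mathsf L$ on $[0,\infty)$ such that $\mathsf L>0$, $\mathsf G$ has the sign of $\mathcal G$, and the following holds. Along any sequence of solutions of (3) with $\psi\to\infty$ and $\mu\to\mu_0<\infty$, and for $M\in\{1,2,\dots,\infty\}$,*
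$$\rho_M=\rho(\mu)+\frac{\mathsf G(\mu_0)-\mathsf L(\mu_0)/M}{\psi}+o(1/\psi).$$

*Proof.* By (5), $s\to0$, and so $\tau\to0$. Then $\mathcal C'-\gamma\to0$ uniformly on $[q,v^2]$. Equations (3) and (8) give
$$\psi\tau\to\tau_0:=\frac{(\kappa^2+\omega)\Psi}{1-\gamma}\bigg|_{(s,\mu)=(0,\mu_0)}>0.$$

Put $w=\sqrt q$, $\bar\xi=(m,w)$ and $\bar H=1-\bar\xi^\top U$. Let
$$\Lambda_\tau(h)=\mathbb E(h-\sqrt\tau Z_1)_+,\qquad K_\tau=\|\Lambda_\tau(\bar H)\|_{L^2}.$$
We can realize $H$ and $H'$ by adding independent $\mathsf N(0,\tau)$ variables to $\bar H$. Gaussian integration by parts then turns the first two equations of (2), and equation (4), into
$$mD=\delta\,\mathbb E[T\Lambda_\tau(\bar H)],\qquad \frac{w(1-\kappa)D}{\kappa}=-\delta\,\mathbb E[Z\Lambda_\tau(\bar H)],\qquad \frac{wD}\kappa=\sqrt\delta K_\tau. \tag{10}$$
Eliminating $\kappa$ gives
$$\bar\xi=\frac{\delta\,\mathbb E[U\Lambda_\tau(\bar H)]+(0,\sqrt\delta K_\tau)}{D},\qquad D=\frac{b\sqrt\delta K_\tau}{\sqrt\delta K_\tau-w}.$$
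With $\Lambda_\tau(h)$ replaced by $h_+$, this is exactly the equation $\nabla J_b(\bar\xi)=0$. We now estimate the error of that replacement.

The difference
$$\Lambda_\tau(h)-h_+=\sqrt\tau\,\Lambda(-|h|/\sqrt\tau)$$
is nonnegative, has integral $\tau/2$, and concentrates at zero on the scale $\sqrt\tau$. Since $w$ stays away from zero, the density $p$ of $\bar H$ and the function $p(h)\,\mathbb E[U\mid\bar H=h]$ are bounded and jointly continuous in $(h,\bar\xi)$. Consequently,
$$K_\tau^2=\mathbb E\bar H_+^2+O(\tau^{3/2}),\qquad \mathbb E[U\Lambda_\tau(\bar H)]=\mathbb E[U\bar H_+]+\tfrac\tau2\,p_0U_0+o(\tau).$$
Here $p_0>0$ is the density of $H$ at zero and $U_0=\mathbb E[U\mid H=0]$. These, and all coefficients below, are evaluated at $(s,\mu)=(0,\mu_0)$.

It follows that
$$\nabla J_b(\bar\xi)=\frac{\delta p_0\tau}{2D}U_0+o(\tau).$$
Let $\xi_b$ minimize $J_b$. Both $\bar\xi$ and $\xi_b$ tend to the solution at $(0,\mu_0)$, and the Hessian is continuous there. So
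$$\bar\xi-\xi_b=\frac{\delta p_0\tau}{2D}\mathcal H^{-1}U_0+o(\tau).$$
We have $\xi^\top U_0=1$ and $e^\top U_0=S(0)$. By $(\dagger)$,
$$\frac m{\sqrt q}=\rho(\mu)+\frac{\delta p_0\,\mathcal G(\mu_0)}{2Dv^2\|\xi\|^2\det\mathcal H}\,\tau+o(\tau).$$

Finally, $\rho_M=(m/\sqrt q)(1+\tau/(Mq))^{-1/2}$. The lemma follows, with $\mathsf G$ equal to $\tau_0$ times the coefficient of $\tau$ in the last display, and $\mathsf L=\tau_0\rho/(2v^2)$. ∎

### B.5 Proof of Theorem 4.1

By Lemma B.3(3), $\rho$ attains its maximum $\rho_*>\sqrt\delta\,\mathbb ET$ on a nonempty compact set $\mathcal M\subset[0,\infty)$. Every sequence with $\rho(\mu)\to\rho_*$ is bounded and has its limit points in $\mathcal M$.

Each $\mu_0\in\mathcal M$ has $\rho'(\mu_0)\le0$, including the boundary case $\mu_0=0$. By Lemma B.3(1), $\mathsf G>0$ on $\mathcal M$.

Every solution of (3) has $s>0$. So Lemma B.2 gives $\rho_1=m/v<\rho_*$, which is the first claim.

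**A uniform bound.** Equation (2) gives $\kappa\ge\omega/(\omega+\delta)$ and $\kappa^2Q\le v^2$. Together with $m\le\rho_*v$, equation (3) yields $(\psi-1)s^2\le Cv^2$. By (7), $\tau/v^2\le C/\psi$ for $\psi\ge2$. Hence, for all large $\psi$,
$$\rho_M\le\frac mv\Big(1-\frac\tau{v^2}\Big)^{-1/2}\le\rho(\mu)\,(1+C/\psi), \tag{11}$$
uniformly in $M$ and $\lambda$.

Now let $\psi=B/M$, and define
$$\bar c_M=\max_{\mu_0\in\mathcal M}\big(M\mathsf G(\mu_0)-\mathsf L(\mu_0)\big).$$
We show that $\sup_\lambda\rho_M=\rho_*+\bar c_M/B+o(1/B)$.

**Lower bound.** Take $\mu_0$ attaining $\bar c_M$. For large $\psi$, the bound (5) and the intermediate value theorem give $s$ with $\psi s^2=\Psi(s,\mu_0)$. Set $\lambda=\mu_0(1-\Gamma/\psi)$.

If $\mu_0>0$, then $\lambda>0$ for $\psi>\delta$, and Theorem 3.1 applies. If $\mu_0=0$, Theorem 3.2 applies. In both cases Lemma B.4 gives $\rho_M=\rho_*+\bar c_M/B+o(1/B)$.

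**Upper bound.** Choose ridges for which $\rho_M$ is within $B^{-2}$ of its supremum. By the lower bound and (11), the corresponding effective ridges satisfy $\rho(\mu)\to\rho_*$. Every subsequence therefore has a further subsequence with $\mu\to\mu_0\in\mathcal M$. Along it, Lemma B.4 and $\rho(\mu)\le\rho_*$ give $\rho_M\le\rho_*+\bar c_M/B+o(1/B)$.

Finally, $\bar c_{M+1}\ge\bar c_M+\min_{\mathcal M}\mathsf G$. The theorem follows with $c_M=|\mathcal E'(\rho_*)|\,\bar c_M$. ∎

### B.6 Proof of Corollary 4.2

Theorem 4.1 gives a finite ensemble with $\mathrm{Err}_\infty\le\mathrm{Err}_M<\mathrm{Err}^*_{\rm ker}$. Keep its width and ridge, and let the number of members grow. By the joint law in Theorem 3.1 and the law of large numbers given $(T,Z_0)$, the limiting error of the majority vote tends to $\mathrm{Err}_\infty$. This proves part 1 for a small enough $\varepsilon$.

For part 2, the bound (11) provides $\psi_+$. To find $\psi_-$, note that (3), (4) and (7) give
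$$(1-\kappa)^2\le\psi,\qquad m^2+q\le m^2+\kappa^2Q\le\psi s^2,\qquad \tau\ge\omega s^2.$$
The function $\Lambda_\tau$ is $1$-Lipschitz, and $\Lambda_\tau(1)\ge\sqrt{\tau/(2\pi)}$. Therefore
$$\|\Lambda_\tau(\bar H)/\Lambda_\tau(1)-1\|_{L^2}\le\sqrt{2\pi\psi/\omega}.$$
The identities (10) hold at every width. As $\psi\to0$, they give
$$\rho_M\le\frac m{\sqrt q}=\frac{\sqrt\delta\,\mathbb E[T\Lambda_\tau(\bar H)]}{\kappa K_\tau}\to\sqrt\delta\,\mathbb ET<\rho_*,$$
uniformly in $M$ and $\lambda$. ∎

### B.7 Proof of Theorem 4.3

By Theorem 3.2, $\mu=0$ at every width. Under either hypothesis, Lemma B.3 gives $\mathcal G(0)>0$. Lemma B.4 then gives the expansion, with
$$c=|\mathcal E'(\rho(0))|\,\mathsf G(0),\qquad c'=|\mathcal E'(\rho(0))|\,\mathsf L(0).$$
The last claim is Lemma B.2. ∎

### B.8 Proof of Proposition 4.4

Here $T$ has density $c_0e^{-t^2/2}$ on $(0,\infty)$, where $c_0=\sqrt{2/\pi}$, and $\mathcal E(r)=\pi^{-1}\arctan(1/r)$. We construct solutions with $\mu=0$ from the two profiles
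$$\eta_0(x)=(3-x)_+,\qquad \eta_1(x)=\Lambda(3-x).$$

**Construction.** For a profile $\eta$ and $r,\ell>0$, put
$$Y=\ell\,\eta\big((rT+Z)/\ell\big),\qquad D=\frac{\delta\,\mathbb E[TY]}{r},\qquad \kappa=\frac{D}{\sqrt\delta\,\|Y\|_{L^2}}.$$
Suppose that
$$r\|Y\|_{L^2}=\sqrt\delta\,\mathbb E[(T-rZ)Y],\qquad D-\kappa=\omega. \tag{12}$$
Set $w=1/(3\ell)$ and $m=rw$. Take $\tau=0$ for $\eta_0$ and $\tau=1/9$ for $\eta_1$. Then $\Lambda_\tau(\bar H)=wY$, and (10) holds.

Thus the first two equations of (2), and equation (4), hold with $q=w^2$ and $v^2=q+\tau$. In particular $\kappa\in(0,1)$. Define $s^2$ by the third equation of (2), or equivalently by (8).

For $\eta_0$ we get $s=0$, so $r=\rho(0)$ by uniqueness. For $\eta_1$ we get $s^2>0$, because $\mathcal C'\le\gamma<1$. By Theorem 3.2, $r=\rho_\infty$ at the width $\Psi(s,0)/s^2>\psi_*$.

**Solving (12).** Write $r=\bar r\delta^{2/3}$ and $\ell=\bar\ell\delta^{1/3}$. Integration by parts gives
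$$\mathbb E[(T-rZ)Y]=c_0\ell\,\mathbb E\eta(Z/\ell)\sim c_0\ell\,\eta(0).$$
The substitution $T=\ell x/r$ and dominated convergence give
$$\mathbb EY^2\sim\frac{c_0\ell^3}{r}\int_0^\infty\eta^2,\qquad \mathbb E[TY]\sim\frac{c_0\ell^3}{r^2}\int_0^\infty x\eta.$$
These asymptotics hold as $\delta\to\infty$, locally uniformly in $(\bar r,\bar\ell)\in(0,\infty)^2$. They imply $\kappa\to0$. After normalization, the equations (12) converge to
$$\bar r\bar\ell\int_0^\infty\eta^2=c_0\eta(0)^2,\qquad c_0(\bar\ell/\bar r)^3\int_0^\infty x\eta=\omega.$$
Apply the Poincaré–Miranda theorem in the coordinates $(\bar r\bar\ell,\bar\ell/\bar r)$. For large $\delta$, it gives solutions of (12) that converge to the solution of these limit equations. Along them,
$$\bar r^6\to\frac{c_0^4}{\omega}\,\mathcal I(\eta),\qquad \mathcal I(\eta)=\frac{\eta(0)^6\int_0^\infty x\eta}{\big(\int_0^\infty\eta^2\big)^3}.$$

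**Comparing the profiles.** We have $\mathcal I(\eta_0)=9/2$. For $\eta_1$, we have $\eta_1(0)\ge3$ and
$$\int_0^\infty x\eta_1=\tfrac16\,\mathbb E(3-Z)_+^3\ge\tfrac16\,\mathbb E(3-Z)^3=6.$$
Using $\Lambda(x)=x_++\Lambda(-|x|)$, we also have
$$\int_0^\infty\eta_1^2\le9+\tfrac13\,\mathbb EZ_+^3+\tfrac12\,\varphi(0)<9.5.$$
Hence $\mathcal I(\eta_1)\ge3^6\cdot6/9.5^3>5.1$. Since $\mathcal E(r)\sim1/(\pi r)$, the ratio of the two errors has limit at most $(4.5/5.1)^{1/6}<0.98$. ∎
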